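# The Threshold Number of a Spiking Neuron Is Either Linear or Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

A spiking neuron with $n$ binary inputs and rectangular postsynaptic potentials can be replaced by a disjunction of $O(n)$ threshold gates. We determine what becomes of this bound for other pulse shapes. Fix any set of decaying, piecewise twice continuously differentiable pulses with a bounded number of breakpoints, at least one of them excitatory, and allow real weights and delays. Then the number of gates needed in the worst case is either $\Theta(n)$ or $2^{\Theta(n)}$. It is linear exactly when the pulses are subharmonic, away from their breakpoints, for a common Lévy operator. In the exponential case, a network with one hidden layer of threshold or sigmoidal gates needs exponential total output weight to simulate the neuron. The alpha function and the difference of two exponentials belong to this case, even when all weights equal 1 and only the delays are programmable. The exponential lower bounds use exponentially fine parameter precision.

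## 1 Introduction

A spike that arrives at a neuron changes its membrane potential for a while. The neuron adds up these pulses and fires if their sum reaches a threshold at some moment. A McCulloch-Pitts gate makes one comparison with its threshold, whereas a spiking neuron makes a continuum of them. How much computational power does this provide?

Schmitt [20] made the question quantitative by asking for the *threshold number* of the neuron: how many threshold gates must a disjunction have in order to simulate it? For rectangular pulses and $n\ge2$ inputs he showed that the answer lies between $\lfloor n/2\rfloor$ and $n-1$. He noted that the lower bound carries over to more realistic pulses. The proof of the upper bound does not, since it relies on the potential being constant between finitely many moments. Indeed, the upper bound says that a neuron with rectangular pulses makes no essential use of the continuity of time.

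We settle the growth of the threshold number for all decaying, piecewise $C^2$ pulse shapes with a bounded number of breakpoints. There are only two possibilities. If the pulses obey a maximum principle, which we characterize by an integro-differential inequality, then the threshold number is $\Theta(n)$. Otherwise it is $\Omega(2^{n/16}/n)$. In the second case the same bound holds for the total output weight of any simulating network with one hidden layer of threshold or sigmoidal gates, whatever its hidden weights are.

The pulses most commonly used for leaky integrate-and-fire neurons are on the exponential side. For them we prove an exponential bound, and linear threshold order, even with all weights equal to 1. The dividing line is not smoothness or curvature. With weights of both signs, the pulse $e^{-t}-e^{-2t}$ has exponential threshold number, but $e^{-t}+e^{-2t}$ has linear threshold number.

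Our results concern the noise-free model with real parameters. The hard functions are computed with exponentially small margins, and we show that this is unavoidable for the standard pulses. We claim no lower bound for networks whose output weights are unrestricted.

Section 2 defines the model and reviews earlier work. The dichotomy is proved in Section 3. Section 4 deals with unit weights and the threshold order. In Section 5 we show that a second hidden layer removes the exponential cost for a large class of pulses. Section 6 contains some closing remarks.

## 2 Basic concepts and related work

We write $[C]$ for the truth value, 0 or 1, of a condition $C$. A *threshold gate* computes a *threshold function* $[v\cdot x\ge\vartheta]$ of $x\in\{0,1\}^n$, with real $v$ and $\vartheta$. A Boolean function is a *projection* of another one if it arises from it by substituting constants, variables or negated variables for its variables.

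A *pulse* is a function $h:\mathbb R\to\mathbb R$ such that

- $h(t)=0$ for $t<0$, and $h(t)\to0$ as $t\to\infty$;
- $h$ is right-continuous and has finite left limits;
- $h$ is $C^2$ outside a finite set $S_h$ of *breakpoints*, which contains 0.

Every pulse is bounded. When we specify a pulse by a formula, the formula is meant for $t\ge0$. A *repertoire* $\mathcal H$ is a set of pulses, at least one of which takes a positive value, such that $q=\sup_{h\in\mathcal H}|S_h|$ is finite. Constants in asymptotic notation may depend on $\mathcal H$.

An *$\mathcal H$-neuron* with $n$ inputs has a threshold $\theta>0$ and, for each input $i$, a pulse $h_i\in\mathcal H$, a weight $w_i\ge0$ and a delay $d_i\ge0$. Input $i$ spikes at time 0 if $x_i=1$ and is silent otherwise. The membrane potential is
$$P_x(t)=\sum_{i=1}^n x_i\,w_i\,h_i(t-d_i),$$
and the neuron outputs 1 if and only if $P_x(t)\ge\theta$ for some $t$.

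Signs are thus part of the repertoire. Weights of both signs for a single pulse $h$ correspond to $\mathcal H=\{h,-h\}$, and the model of [20] is the case where $h$ is the indicator function of $[0,1)$. Adding the same number to all delays does not change the output, so we use negative delays freely. Any finite sum $u=\sum_i w_ih_i(\cdot-d_i)$ with $w_i\ge0$ and $h_i\in\mathcal H$ is called a *potential*. Its *knots* are the points of the sets $d_i+S_{h_i}$.

Our criterion uses the generators of Lévy processes, although no probability theory will be needed. Put
$$\omega(y)=\frac{y^2}{1+y^2},\qquad \chi(y)=\frac{y}{1+y^2}.$$
A *Lévy operator* has the form
$$\mathcal Lu(t)=a\,u''(t)+b\,u'(t)-c\,u(t)+\int\big(u(t+y)-u(t)-u'(t)\chi(y)\big)\,\nu(dy).$$
Here $a,c\ge0$, $b$ is real, $\nu$ is a nonnegative Borel measure on $\mathbb R\setminus\{0\}$ with $\int\omega\,d\nu<\infty$, and $a,b,c,\nu$ are not all zero. The expression is defined whenever $u$ is a bounded Borel function that is $C^2$ near $t$. We call $\mathcal H$ *subharmonic* if there is one Lévy operator $\mathcal L$ such that
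$$\mathcal Lh(t)\ge0\qquad\text{for all }h\in\mathcal H\text{ and all }t\notin S_h .$$

The comparison of a single spiking neuron with conventional networks goes back to Maass [15]. He found a Boolean function that one spiking neuron computes and that requires $\Omega(n/\log n)$ threshold gates in circuits of any depth. Maass and Schmitt [17] simulated rectangular pulses by a disjunction of $O(n)$ gates. Maass and Ruf [16] showed that the pulse shape matters for analog computation by networks, and recent studies count the pieces of the real-valued maps that such networks compute [3, 22]. Krishnan et al. [14] described the states that lead to a threshold crossing in terms of a moving hyperplane, for the purpose of numerical simulation. In the Boolean setting above, we know of no earlier superlinear lower bound on the threshold number of a spiking neuron, and of no classification of pulse shapes.

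Two of our tools come from other areas. The link between maximum principles and Lévy operators is classical [2], and Lemmas 1 and 3 adapt arguments from that theory. The hard function in Lemma 6 is a form of half-plane membership, whose exponentially small discrepancy is known [1, 11]. Our contribution is to show that every failure of the maximum principle allows a single neuron to compute such a function.

## 3 On the threshold number

The *threshold number* $T(f)$ of a Boolean function $f$ is the least number of threshold gates whose disjunction is $f$ [9]. It never exceeds $2^{n-1}$ [13].

We also use a measure that permits a more general output gate. A *network with one hidden layer* computes a function
$$F(x)=c_0+\sum_{j=1}^s c_j\,\sigma_j(v_j\cdot x),$$
where the $c_j$ and $v_j$ are real and each $\sigma_j:\mathbb R\to[0,1]$ is monotone. This covers threshold and sigmoidal gates with arbitrary biases. The network *represents* $f$ if $F\ge1$ on $f^{-1}(1)$ and $F\le-1$ on $f^{-1}(0)$. The *output weight* $W(f)$ is the infimum of $\sum_{j\ge1}|c_j|$ over all networks that represent $f$.

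If a depth-two threshold circuit for $f$ has $s$ hidden gates and integer output weights of absolute value at most $w$, then $W(f)\le2sw$. In particular,
$$W(f)\le 2\,T(f).$$
Neither measure increases under projections. We write $T_{\mathcal H}(n)$ and $W_{\mathcal H}(n)$ for their maxima over the functions computed by $\mathcal H$-neurons with $n$ inputs.

We begin with the maximum principle. It says that a subharmonic neuron has to be inspected only at its knots.

**Lemma 1** *Let $\mathcal H$ be subharmonic, let $u$ be a potential with set of knots $Z$, and suppose that $u(t)\ge\theta>0$ for some $t$. Then there is a knot $z$ such that $u(z)\ge\theta$, or $u(z-\delta)\ge\theta$ for all sufficiently small $\delta>0$.*

**Proof.** Let $M=\sup u$. Suppose first that $M$ is not attained, so that $M>\theta$. Since $u$ is right-continuous and vanishes at $\pm\infty$, the value $M$ is the left limit of $u$ at a point of discontinuity. This point is a knot, and the second alternative holds.

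If $M$ is attained at a knot, we are done. So assume that $M$ is attained, but only outside $Z$. By linearity and translation invariance, $\mathcal Lu\ge0$ outside $Z$. At any maximum point $t_0$ we have $u'(t_0)=0$ and $u''(t_0)\le0$. Hence every term of $\mathcal Lu(t_0)$ is at most 0, and so all of them vanish. This gives $c=0$, and $u(t_0+y)=M$ for $\nu$-almost all $y$.

If $\nu\ne0$, then $\nu$ gives positive measure to $[r,\infty)$ or to $(-\infty,-r]$ for some $r>0$. From every maximum point we could then reach another one by moving at least $r$ in a fixed direction. This is impossible, because the maximum points form a bounded set. Thus $\nu=0$ and $(a,b)\ne(0,0)$.

Now $au''+bu'\ge0$ on the component $I$ of $\mathbb R\setminus Z$ that contains $t_0$. If $a>0$, then $e^{bt/a}u'(t)$ is nondecreasing on $I$ and vanishes at $t_0$. So $t_0$ also minimizes $u$ on $I$, and $u$ is constant there. If $a=0$, then $u$ is monotone on $I$. In both cases $u=M$ between $t_0$ and one end of $I$. That end is finite, hence a knot. If it is the left end, right-continuity gives the first alternative. If it is the right end, the second alternative holds. □

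**Theorem 2** *Every repertoire satisfies $T_{\mathcal H}(n)\ge\lfloor n/2\rfloor$. If $\mathcal H$ is subharmonic, then $T_{\mathcal H}(n)\le2qn$.*

**Proof.** The knots of all the potentials $P_x$ of a neuron lie in a set $Z$ of at most $qn$ points. Choose $\delta>0$ small enough for Lemma 1 to apply to each of the finitely many $x$ with output 1. The neuron is then the disjunction of the threshold functions $[P_x(z)\ge\theta]$ and $[P_x(z-\delta)\ge\theta]$ for $z\in Z$.

The lower bound follows [20]. Take $h\in\mathcal H$ with $H=\sup h>0$, and choose $D$ such that $|h(t)|<H/(4n)$ for $t\ge D$. Give inputs $2j-1$ and $2j$ the pulse $h$, weight 1 and delay $jD$, and let $\theta=3H/2$. A remaining unpaired input gets weight 0. At any time, all pairs but one together contribute less than $H/4$ in absolute value. So the neuron computes $x_1x_2\vee x_3x_4\vee\cdots$, which has threshold number $\lfloor n/2\rfloor$ [9, 20]. □

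For the other half of the dichotomy we need a strong converse of Lemma 1. We say that $u$ has a *rounded peak* at $p$ if $u$ is $C^2$ near $p$, $u(p)>0$, and there is a $\gamma>0$ with
$$u(p+y)\le u(p)-\gamma\,\omega(y)\qquad\text{for all }y .\tag{1}$$
This implies $u'(p)=0$ and $u''(p)<0$. For a continuous potential it just means that $p$ is the unique global maximum point and that the second derivative there is negative.

**Lemma 3** *If $\mathcal H$ is not subharmonic, then there is a potential $Q=\sum_{j=1}^r w_jg_j$ with a rounded peak at 0 such that all $w_j$ are positive, each $g_j$ is a translate of a pulse in $\mathcal H$ with no breakpoint at 0, and $g_j'(0)\ne0$ for some $j$.*

**Proof.** Let $E$ be the convex cone generated by the functions $h(\cdot+s)$ with $h\in\mathcal H$ and $s\notin S_h$. Both $u\mapsto u'$ and $u\mapsto-u'$ are Lévy operators, and neither makes $\mathcal H$ subharmonic. Hence there are positive multiples $g_+,g_-$ of generators of $E$ with $g_\pm'(0)=\pm1$.

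Let $X=\mathbb R\cup\{\infty\}$ be the one-point compactification of the line. For $u\in E$ define $\Phi u:X\to\mathbb R$ by
$$\Phi u(y)=\frac{u(y)-u(0)-u'(0)\chi(y)}{\omega(y)}\quad(y\ne0,\infty),\qquad \Phi u(0)=\frac{u''(0)}2,\qquad \Phi u(\infty)=-u(0).$$
The function $\Phi u$ depends linearly on $u$. It is bounded, and it is continuous except at knots of $u$. In particular it is continuous at 0 and at $\infty$.

Put $K=\max(\|\Phi g_+\|_\infty,\|\Phi g_-\|_\infty)$. On pairs consisting of a bounded function $\varphi$ on $X$ and a real number $\beta$, consider the sublinear functional
$$\pi(\varphi,\beta)=\sup\varphi+K|\beta| .$$
We claim that $\pi(\Phi u,u'(0))<0$ for some $u\in E$.

Suppose not. The Mazur-Orlicz form of the Hahn-Banach theorem [18] states that a sublinear functional that is nonnegative on a convex set dominates a linear functional that is nonnegative on that set. We obtain a linear functional $\Lambda$ and a real number $b$ with
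$$\Lambda\varphi\le\sup\varphi\ \text{ for all bounded }\varphi,\qquad \Lambda\Phi u+b\,u'(0)\ge0\ \text{ for all }u\in E .\tag{2}$$
The first inequality shows that $\Lambda$ is positive and that $\Lambda1=1$. By the Riesz representation theorem, $\Lambda$ acts on continuous functions as integration against a probability measure $\rho$ on $X$. The identity $\Lambda\varphi=\int\varphi\,d\rho$ extends to every bounded $\varphi$ with finitely many discontinuities, none of them at an atom of $\rho$. Indeed, such a function lies between two continuous functions whose integrals are arbitrarily close.

Let $\mathcal L$ have the coefficients $a=\rho(\{0\})/2$, $b$, $c=\rho(\{\infty\})$, and the measure $\nu(dy)=\rho(dy)/\omega(y)$ on $\mathbb R\setminus\{0\}$. Since $\rho$ is a probability measure, $\mathcal L$ is a Lévy operator. For $h\in\mathcal H$ and $t\notin S_h$ we have
$$\mathcal Lh(t)=\int\Phi[h(\cdot+t)]\,d\rho+b\,h'(t).\tag{3}$$
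The discontinuities of the integrand lie in $S_h-t$, and $\rho$ has at most countably many atoms. So (2) gives $\mathcal Lh(t)\ge0$ for all but countably many $t\notin S_h$.

As $t'$ decreases to a point $t\notin S_h$, the integrands in (3) converge pointwise, because $h$ is right-continuous and is $C^2$ near $t$. They are uniformly bounded by Taylor's theorem. Hence $\mathcal Lh$ is right-continuous outside $S_h$, and $\mathcal Lh(t)\ge0$ for every $t\notin S_h$. Thus $\mathcal H$ is subharmonic. This contradiction proves the claim.

Take $u$ as in the claim. Let $g\in\{g_+,g_-\}$ satisfy $u'(0)+|u'(0)|\,g'(0)=0$, and put
$$Q=u+|u'(0)|\,g+\eta\,(g_++g_-).$$
Then $Q'(0)=0$, and $\sup\Phi Q\le\pi(\Phi u,u'(0))+2K\eta<0$ for small $\eta>0$. With $\gamma=-\sup\Phi Q$, the value at $\infty$ gives $Q(0)\ge\gamma$, and the other values give (1). Finally, $g_+$ occurs in $Q$ with a positive coefficient. □

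Near a rounded peak the potential is almost a parabola. Tilting a parabola raises its maximum by an amount proportional to the square of the tilt. The neuron can therefore square a linear form.

**Lemma 4** *If $\mathcal H$ is not subharmonic, there is a constant $r$ with the following property. Let $A$ be a linear form involving $m_1$ variables and $B$ an affine form involving $m_2$ variables, with real coefficients, such that $A(x)^2\ne B(x)$ for all binary $x$. Then $[A(x)^2>B(x)]$ is a projection of a function computed by an $\mathcal H$-neuron with $2m_1+m_2+r$ inputs.*

**Proof.** Take $Q$ from Lemma 3 and let $\kappa=-Q''(0)/2>0$. The span of the vectors $(g_j(0),g_j'(0))$ contains $(Q(0),0)$ and a vector with nonzero second coordinate, so it is $\mathbb R^2$. Renumber so that the vectors of $g_1$ and $g_2$ are independent and $g_1(0)\ne0$. Let $U=g_1/g_1(0)$, and let $V$ be the linear combination of $g_1,g_2$ with $V(0)=0$ and $V'(0)=1$. For small $\varepsilon>0$ put
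$$P_x=Q+2\kappa\varepsilon A(x)\,V-\kappa\varepsilon^2B(x)\,U,\qquad\theta=Q(0).$$

We first check that this potential can be realized. The difference $P_x-Q$ consists of a constant multiple of $g_1$ and at most $2m_1+m_2$ terms $wx_ig_j$ with $j\in\{1,2\}$. All coefficients are $O(\varepsilon)$. When $w<0$, write $wx_i=w+|w|(1-x_i)$. Add all constant parts to $w_1$ and $w_2$, which stay positive if $\varepsilon$ is small. Each remaining term is now a synapse with nonnegative weight that is fed by a literal. The $r$ terms of $Q$ are synapses fed by the constant 1.

Now fix $x$ and abbreviate $A=A(x)$, $B=B(x)$. By Taylor's theorem, as $\varepsilon\to0$,
$$\frac{P_x(\varepsilon\tau)-\theta}{\varepsilon^2}\longrightarrow\kappa\big(A^2-B-(\tau-A)^2\big)\tag{4}$$
uniformly for $\tau$ in any bounded set. If $A^2>B$, then for small $\varepsilon$ the threshold is exceeded at time $\varepsilon A$.

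Suppose that $A^2<B$. The function $V$ is bounded, vanishes at 0 and is differentiable there, so $|V|$ is at most a constant multiple of $\sqrt\omega$. Together with (1) this gives
$$P_x(t)-\theta\le-\gamma\,\omega(t)+C\varepsilon\sqrt{\omega(t)}+C\varepsilon^2$$
for all $t$, with $C$ independent of $\varepsilon$. Hence there is an $R$, also independent of $\varepsilon$, such that $P_x(t)<\theta$ whenever $\sqrt{\omega(t)}\ge R\varepsilon$. For small $\varepsilon$ all other times satisfy $|t|\le2R\varepsilon$, and for these $P_x(t)<\theta$ by (4).

There are finitely many $x$, so one value of $\varepsilon$ works for all of them. □

Next we need a function of this form that is hard for threshold gates. Let $k\ge1$ and $N=2^k$. The $6k+2$ variables of $f_k$ are the binary digits of integers $0\le\alpha,\alpha'<N$ and $0\le\beta,\beta'<2N^2$, and
$$f_k=\big[(\alpha-\alpha')^2>\beta-\beta'-\tfrac12\big].$$

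Goldmann, Håstad and Razborov [5] showed that the sign of a quadratic polynomial can require exponential output weight. After a nonlinear change of coordinates, $f_k$ is a half-plane membership problem of the kind whose discrepancy was bounded by Hatami, Hosseini and Lovett [11] and by Ahmed, Cheung, Hatami and Sareen [1]. The passage from discrepancy to threshold gates is also standard [8, 19]. Lemma 6 is therefore not new in substance, but we give a short direct proof in the coordinates we need. It uses the following estimate, in which $e(s)=e^{2\pi is}$.

**Proposition 5 (van der Corput; see [6, Theorem 2.2])** *If $\phi$ is a real function with constant second derivative $\lambda\ne0$, then the sum of $e(\phi(j))$ over $L$ consecutive integers $j$ is $O(L|\lambda|^{1/2}+|\lambda|^{-1/2})$, with an absolute constant.*

**Lemma 6** *There is a distribution on the inputs of $f_k$ under which $|\mathbb E[(2f_k-1)G]|=O(k2^{-k/2})$ for every threshold function $G$. Moreover, $W(f_k)=\Omega(2^{k/2}/k)$.*

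**Proof.** Let $\psi(s)$ be the sign of $s$ for integers with $1\le|s|\le N$, and 0 for all other integers. Consider the matrix $\Psi$ of order $2N^3$ with rows $(\alpha,\beta)$, columns $(\alpha',\beta')$ and entries
$$\psi\big((\alpha-\alpha')^2-(\beta-\beta')\big).$$
Its nonzero entries agree with $2f_k-1$. We use the uniform distribution on their positions.

For any $\alpha,\alpha'$ and $|s|\le N$ we have $|(\alpha-\alpha')^2-s|\le N^2$. So at least $N^2$ pairs $\beta,\beta'$ give the argument $s$, and $\Psi$ has at least $2N^5$ nonzero entries.

The matrix $\Psi$ is a submatrix of the convolution operator on $\mathbb Z^2$ with kernel $(j,l)\mapsto[\,|j|<N\,]\,\psi(j^2-l)$. Its spectral norm is thus at most the largest modulus of the Fourier transform of this kernel:
$$\|\Psi\|\le\sup_{|\xi|,|\eta|\le1/2}\ 2\,\Big|\sum_{s=1}^N\sin(2\pi s\eta)\Big|\cdot\Big|\sum_{|j|<N}e(\xi j+\eta j^2)\Big| .$$
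The first sum vanishes for $\eta=0$, and otherwise it is $O(\min(N^2|\eta|,1/|\eta|))$. The second is $O(N|\eta|^{1/2}+|\eta|^{-1/2})$ by Proposition 5. The product is therefore $O(N^2|\eta|^{1/2})$ for $|\eta|\le1/N$, and $O(N|\eta|^{-1/2})$ for $|\eta|\ge1/N$. Hence $\|\Psi\|=O(N^{3/2})$.

A threshold function $G$ tests whether a real number attached to the row is at least a real number attached to the column. Sort all $4N^3$ of these numbers, placing columns before rows in case of ties. Then $G=1$ if and only if the rank of the row exceeds the rank of the column. The ranks can be written with $3k+2$ binary digits.

Split $G^{-1}(1)$ according to the most significant digit in which the two ranks differ. Each of the $3k+2$ parts is a union of rectangles $I_j\times J_j$, one for each common prefix. Within a part, the $I_j$ are pairwise disjoint and so are the $J_j$. By the Cauchy-Schwarz inequality, the entries of $\Psi$ in one part have a sum of modulus at most
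$$\|\Psi\|\sum_j\sqrt{|I_j|\,|J_j|}\le2N^3\|\Psi\|=O(N^{9/2}).$$
Adding over the parts and dividing by the number of nonzero entries gives the bound $O(kN^{-1/2})$.

For the second statement, note that a hidden unit is an average of threshold functions:
$$\sigma(v\cdot x)=\int_0^1[\sigma(v\cdot x)>s]\,ds .$$
The constant 1 is a threshold function too. If $F$ represents $f_k$, then $F$ takes both signs, so $|c_0|\le\sum_{j\ge1}|c_j|$. Consequently
$$1\le\mathbb E[(2f_k-1)F]\le O(k2^{-k/2})\sum_{j\ge1}|c_j| .\qquad\square$$

**Theorem 7** *If $\mathcal H$ is not subharmonic, then $2\,T_{\mathcal H}(n)\ge W_{\mathcal H}(n)=\Omega(2^{n/16}/n)$.*

**Proof.** Apply Lemma 4 to $A=\alpha-\alpha'$ and $B=\beta-\beta'-\frac12$, so that $m_1=2k$ and $m_2=4k+2$. It shows that $f_k$ is a projection of a function computed by an $\mathcal H$-neuron with $8k+2+r$ inputs. Take $k=\lfloor(n-r-2)/8\rfloor$ and use Lemma 6. □

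Together these results give the classification.

**Corollary 8** *For every repertoire $\mathcal H$ the following statements are equivalent.*

1. *$\mathcal H$ is subharmonic.*
2. *No potential has a rounded peak at a point other than a knot.*
3. *$T_{\mathcal H}(n)=\Theta(n)$.*
4. *$W_{\mathcal H}(n)\le2^{o(n)}$.*

*If they fail, then $T_{\mathcal H}(n)$ and $W_{\mathcal H}(n)$ are both $2^{\Theta(n)}$.*

**Proof.** Lemma 1, with $\theta$ equal to the height of the peak, shows that statement 1 implies statement 2. Lemma 3 gives the converse. The rest follows from Theorems 2 and 7 and from $W\le2T\le2^n$. □

We now apply the criterion to the usual pulse shapes [4].

*Piecewise linear pulses.* Rectangular, triangular and all other piecewise linear pulses are annihilated by $\mathcal Lu=u''$ away from their breakpoints. Any repertoire of such pulses has linear threshold number.

*Pulses with a smooth rise.* The alpha function $te^{-t/\tau}$ has a rounded peak, and so has $e^{-t/\tau_m}-e^{-t/\tau_s}$ for $\tau_m>\tau_s>0$. Every repertoire containing one of them has exponential threshold number. The same holds for any continuous pulse that takes a positive value and has 0 as its only breakpoint, since it violates the conclusion of Lemma 1.

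*Instantaneous excitation and inhibition.* Let $\mathcal H=\{e^{-t/\tau_E},-e^{-t/\tau_I}\}$. If $\tau_I\ge\tau_E$, then $\mathcal Lu=-\tau_Eu'-u$ shows that $\mathcal H$ is subharmonic. If $\tau_I<\tau_E$, the sum of the two pulses has a rounded peak. The threshold number is thus exponential exactly when inhibition decays faster than excitation.

*Sums of exponentials.* Let $h(t)=\sum_jp_je^{-\lambda_jt}$ be a finite sum with $p_j>0$ and distinct $\lambda_j>0$. Its Laplace transform $\hat h(z)=\sum_jp_j/(z+\lambda_j)$ has one zero $-\mu_l$ between any two consecutive poles, and $\hat h'$ is negative there. Partial fractions give
$$\frac1{\hat h(z)}=\frac z{h(0)}+\frac1{\hat h(0)}+\sum_l\gamma_l\Big(\frac1{\mu_l}-\frac1{z+\mu_l}\Big)\qquad\text{with all }\gamma_l>0 .$$
Multiplying by $\hat h(z)$ and inverting the transform, we find for $t\ne0$ that
$$-\frac{h'(t)}{h(0)}-\frac{h(t)}{\hat h(0)}+\int_0^\infty\big(h(t-y)-h(t)\big)\sum_l\gamma_le^{-\mu_ly}\,dy=0 .$$
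The left side is a Lévy operator applied to $h$. Hence $\{h,-h\}$ has linear threshold number. This example shows the role of the integral term in the criterion.

Theorem 7 also separates continuous from discrete time. Consider any clock-driven neuron whose potential, up to its first output spike, is at each step an affine function of $x$. Running it for $s$ steps evaluates a disjunction of $s$ threshold gates. To simulate an arbitrary $\mathcal H$-neuron with a repertoire that is not subharmonic, it therefore needs $\Omega(2^{n/16}/n)$ steps. This holds however its parameters are chosen and however many synapses it has per input.

## 4 On unit weights and the threshold order

In Lemma 4 the coefficients of $A$ and $B$ are stored in the weights. If the pulse itself has a rounded peak, they can be stored in the delays instead. The neuron then works as a coincidence detector in the spirit of Hopfield [12]: to second order, the height of its potential measures the variance of the arrival times.

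**Lemma 9** *Let $h$ be a pulse with a rounded peak. Let $A,B$ be affine forms in $m$ variables with $A(x)^2\ne B(x)$ for all binary $x$. Then $[A(x)^2>B(x)]$ is a projection of a function computed by an $\{h\}$-neuron with $2m+1$ inputs and all weights equal to 1. On the inputs that occur in the projection, the supremum of the potential differs from the threshold.*

**Proof.** Put $y_i=2x_i-1$. We may assume that $A=\sum_ia_iy_i$, since the contribution of a constant term to $A^2$ is affine and can be moved into $B$. A small perturbation makes all $a_i$ nonzero without changing the sign of $A^2-B$ anywhere on the cube. Write $B=b_0+\sum_ib_iy_i$ and $M=m+1$, and define
$$\mu_i=\frac{b_i}{2Ma_i},\qquad\delta_i=\mu_i+a_iy_i\quad(1\le i\le m),\qquad\delta_0=-\sum_{i=1}^m\mu_i .$$
Then $\sum_{i=0}^m\delta_i=A$ and $\sum_{i=0}^m\delta_i^2=C+B/M$, where $C$ does not depend on $x$. It follows that
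$$\sum_{i=0}^m(\tau-\delta_i)^2=C-\frac{A^2-B}M+M\Big(\tau-\frac AM\Big)^2 .$$

Feed $x_i$ to an input with delay $\varepsilon(\mu_i+a_i)$, and $1-x_i$ to an input with delay $\varepsilon(\mu_i-a_i)$. Feed the constant 1 to an input with delay $\varepsilon\delta_0$. Let $p$ be the peak of $h$, and put $\kappa=-h''(p)/2$ and $\theta=Mh(p)-\kappa C\varepsilon^2$. The potential satisfies
$$P_x(p+\varepsilon\tau)=\sum_{i=0}^mh\big(p+\varepsilon(\tau-\delta_i)\big).$$
Hence, uniformly for bounded $\tau$ as $\varepsilon\to0$,
$$\frac{P_x(p+\varepsilon\tau)-\theta}{\varepsilon^2}\longrightarrow\kappa\Big(\frac{A^2-B}M-M\Big(\tau-\frac AM\Big)^2\Big).$$

Choose $R>0$ with $\gamma R^2/2\ge\kappa|C|+1$, and let $\varepsilon\le1/R$. If $|\tau-\delta_0|\ge R$, we apply (1) to the term $i=0$ and bound the other terms by $h(p)$. This gives
$$P_x(p+\varepsilon\tau)-\theta\le-\gamma\,\omega(\varepsilon R)+\kappa C\varepsilon^2\le-\varepsilon^2 .$$
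So for small $\varepsilon$ we have $\theta>0$, and $\sup P_x-\theta$ is nonzero and has the sign of $A^2-B$. □

The *threshold order* of a Boolean function is the least degree of a real polynomial that is nonnegative exactly where the function is 1. It is the degree that a sigma-pi unit needs. It is at most $n$ and does not increase under projections. For rectangular pulses Schmitt [20] proved the lower bound $\Omega(n^{1/3})$ and asked for the true growth. With unrestricted weights that question is answered by the following later theorem, because two groups of inputs that are separated in time compute a disjunction of two threshold functions.

**Proposition 10 (Sherstov [21])** *There are threshold functions $G_m$ on $m$ variables such that $G_m(x)\vee G_m(x')$, on disjoint sets of variables, has threshold order $\Omega(m)$.*

Sherstov states the result for a conjunction, and our form follows by negation. For pulses with a rounded peak, neither this bound nor the exponential bound of Section 3 requires programmable weights.

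**Theorem 11** *Let $h$ be a pulse with a rounded peak. Among the functions computed by $\{h\}$-neurons with $n$ inputs and all weights equal to 1, there is one with output weight and threshold number $\Omega(2^{n/24}/n)$, and there is one with threshold order $\Theta(n)$.*

**Proof.** By Lemma 9, $f_k$ is a projection of such a function with $12k+5$ inputs. Surplus inputs are fed the constant 0. The first statement follows from Lemma 6.

For the second, write $G_m=[0>B]$ with an affine form $B$ that has no zero on the cube, and apply Lemma 9 with $A=0$. Take two copies of the resulting inputs, one for $x$ and one for $x'$, and increase all delays of the second copy by $D$. As $D\to\infty$, the supremum of the total potential tends to the larger of the two separate suprema. Neither of these equals $\theta$. So for large $D$, the function $G_m(x)\vee G_m(x')$ is a projection of the function of a neuron with $4m+2$ inputs. Now use Proposition 10. □

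We add a remark on precision for the alpha function and the difference of two exponentials. When Lemma 9 is applied to $f_k$, the zero coefficients $a_i$ can be perturbed to $2^{-O(k)}$ while keeping $|A^2-B|\ge1/4$. The numbers $\delta_i$, $C$ and $R$ are then at most $2^{O(k)}$ in absolute value. The Taylor error is cubic in $\varepsilon$, so $\varepsilon=2^{-O(k)}$ suffices. Since these pulses are Lipschitz, the delays and the threshold can be rounded to $O(n)$ bits.

Exponentially small margins cannot be avoided for these pulses. Suppose that every input with output 1 exceeds the threshold by at least $\Delta\sum_iw_i$ at some time, where $0<\Delta\le1/2$. At that time some pulse has a value of at least $\Delta$, so the time lies within $O(\log(1/\Delta))$ of a delay. Sampling these intervals with a mesh proportional to $\Delta$ simulates the neuron by a disjunction of $O(n\Delta^{-1}\log(1/\Delta))$ threshold gates.

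## 5 On the number of hidden layers

For many pulses the exponential lower bound is specific to one hidden layer. An *exact threshold function* is a function of the form $[v\cdot x=\vartheta]$.

**Proposition 12 (Hansen and Podolskii [10])** *Every threshold function on $s$ variables is a disjunction of $s^{O(1)}$ exact threshold functions. Every conjunction of exact threshold functions is an exact threshold function.*

**Theorem 13** *Let $\mathcal H$ be a finite repertoire. Suppose that all pieces of its pulses are polynomials in $t$, or that all are polynomials in $e^{-t/\tau}$ for one $\tau>0$. Then every function computed by an $\mathcal H$-neuron with $n$ inputs has a threshold circuit of size $n^{O(1)}$ with two hidden layers and output weights $\pm1$.*

**Proof.** The knots cut the time axis into $O(n)$ half-open intervals. On each of them, $P_x$ is a polynomial of bounded degree in $t$ or in $e^{-t/\tau}$, with coefficients that are linear in $x$. By the Tarski-Seidenberg theorem, the condition that it reaches $\theta$ on the interval is a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ in these coefficients.

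Let the first hidden layer compute all monomials in $x$ up to that degree. Each of the inequalities, and also its negation, is a threshold function of these monomials. The neuron therefore computes a disjunction of $O(n)$ conjunctions of $O(1)$ such threshold functions. By Proposition 12 and distributivity, this is a disjunction of $n^{O(1)}$ exact threshold functions of the monomials.

Each exact threshold function is a difference $[L\ge\vartheta]-[L>\vartheta]$ of two threshold functions, and these form the second hidden layer. The output gate tests whether the sum of the differences is at least 1. □

The theorem covers $e^{-t/\tau_m}-e^{-t/\tau_s}$ whenever $\tau_m/\tau_s$ is rational, including the ratio 4 used for the tempotron [7]. For such a neuron, and for threshold circuits of polynomial size with polynomially bounded integer output weights, two hidden layers are both necessary and sufficient.

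## 6 Conclusions

In the model studied here, the value of continuous time is decided by a maximum principle. If the pulses are subharmonic for a common Lévy operator, then $O(n)$ moments fixed in advance determine whether the neuron fires. If they are not, the neuron can create a rounded peak whose position depends on the input. That suffices to square a linear form and to raise the threshold number to $2^{\Theta(n)}$. No intermediate growth occurs. Rectangular pulses fall on the first side and the alpha function and the difference of two exponentials on the second, so replacing the latter by rectangles changes the answer exponentially.

We have not optimized the constants $1/16$ and $1/24$, and the exact exponent for the standard pulses remains open. We also do not know whether these pulses can be simulated by threshold circuits of depth two and polynomial size when the output weights are unrestricted. A negative answer would give a superpolynomial lower bound for general depth-two threshold circuits.

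## References

[1] M. Ahmed, T.-M. Cheung, H. Hatami and K. Sareen, Communication complexity and discrepancy of halfplanes, in: *Symposium on Computational Geometry (SoCG 2024)*, LIPIcs 293, article 5.

[2] P. Courrège, Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum, Séminaire Brelot-Choquet-Deny 10 (1965–66), exposé 2.

[3] D. Dold, D. Elbrächter and P. Petersen, Upper bounds on the number of causal pieces in spiking neural networks, arXiv:2610.22484, 2026.

[4] W. Gerstner and W. M. Kistler, *Spiking Neuron Models*, Cambridge University Press, 2002.

[5] M. Goldmann, J. Håstad and A. Razborov, Majority gates vs. general weighted threshold gates, Computational Complexity 2 (1992) 277–300.

[6] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.

[7] R. Gütig and H. Sompolinsky, The tempotron: a neuron that learns spike timing-based decisions, Nature Neuroscience 9 (2006) 420–428.

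[8] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy and G. Turán, Threshold circuits of bounded depth, Journal of Computer and System Sciences 46 (1993) 129–154.

[9] P. L. Hammer, T. Ibaraki and U. N. Peled, Threshold numbers and threshold completions, Annals of Discrete Mathematics 11 (1981) 125–145.

[10] K. A. Hansen and V. V. Podolskii, Exact threshold circuits, in: *IEEE Conference on Computational Complexity*, 2010, pp. 270–279.

[11] H. Hatami, K. Hosseini and S. Lovett, Sign-rank vs. discrepancy, Theory of Computing 18(19) (2022) 1–22.

[12] J. J. Hopfield, Pattern recognition computation using action potential timing for stimulus representation, Nature 376 (1995) 33–36.

[13] R. G. Jeroslow, On defining sets of vertices of the hypercube by linear inequalities, Discrete Mathematics 11 (1975) 119–124.

[14] J. Krishnan, P. Porta Mana, M. Helias, M. Diesmann and E. Di Napoli, Perfect detection of spikes in the linear sub-threshold dynamics of point neurons, Frontiers in Neuroinformatics 11 (2018) article 75.

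[15] W. Maass, Networks of spiking neurons: The third generation of neural network models, Neural Networks 10 (1997) 1659–1671.

[16] W. Maass and B. Ruf, On computation with pulses, Information and Computation 148 (1999) 202–218.

[17] W. Maass and M. Schmitt, On the complexity of learning for spiking neurons with temporal coding, Information and Computation 153 (1999) 26–46.

[18] S. Mazur and W. Orlicz, Sur les espaces métriques linéaires II, Studia Mathematica 13 (1953) 137–179.

[19] N. Nisan, The communication complexity of threshold gates, in: *Combinatorics, Paul Erdős is Eighty*, vol. 1, Bolyai Society, 1993, pp. 301–315.

[20] M. Schmitt, On computing Boolean functions by a spiking neuron, Annals of Mathematics and Artificial Intelligence 24 (1998) 181–191.

[21] A. A. Sherstov, Optimal bounds for sign-representing the intersection of two halfspaces by polynomials, Combinatorica 33 (2013) 73–96. For an explicit construction see A. A. Sherstov, The hardest halfspace, arXiv:1902.01765, Theorem 1.4.

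[22] M. Singh, G. Montúfar and G. Kutyniok, Polyhedral geometry of time-to-first-spike neural networks, arXiv:2609.11227, 2026.
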